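# Two States Suffice for Deep Dissipative Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

A dissipative projection makes a neural state-space model obey an energy inequality. With a quadratic storage function, it does so by dictating the radial velocity. A planar model is then left with one free coordinate, which must serve as both clock and memory while the radius moves in and out. We prove that this is enough. For every square-integrable distribution of càdlàg inputs, two-state models approximate in mean square exactly those causal outputs that satisfy the energy inequality, whatever the numbers of inputs and outputs. The proof stores the past in an ordered free group and spends an arbitrarily small amount of dissipation. This amount cannot be zero: lossless models need exactly three states. With a linear readout into $\mathbb R^l$, the minimum is $\max(3,l+1)$. The lower bounds remain valid when a convex storage function is learned as well.

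## 1 Introduction

A system is dissipative if the energy it stores never grows by more than the energy supplied to it (Willems 1972). With storage function $V\ge0$ and supply rate $w$, its input $u$ and output $y$ therefore satisfy

$$
V(x_0)+\int_0^t w(u(s),y(s))\,ds\ \ge\ 0\qquad\text{for all }t. \tag{1}
$$

Okamoto and Kojima (2025) enforce dissipativity by projecting neural networks, and fit the projected model by minimizing a mean squared output error. The state is latent, so its dimension is left to the user.

This study asks how many states the projection costs. For $V(x)=\frac12|x|^2$, the projection overwrites the radial velocity, so one coordinate appears to be lost. In the plane there is also a topological difficulty. Different histories must be kept apart while their radii follow prescribed, non-monotone profiles, and trajectories driven by the same constant input cannot cross.

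We show that two states are nevertheless universal. The difficulty becomes a real obstruction under either of two restrictions that Okamoto and Kojima also consider: exact energy conservation and a linear readout.

Our contributions are the following.

(i) We prove that the closure of the two-state models consists of all causal outputs satisfying (1). This determines the optimal value of the learning problem.

(ii) We prove that energy-conserving models with three states have the same closure, and that two states are too few in the lossless case.

(iii) We prove that the minimal dimension for a linear readout is $\max(3,l+1)$.

## 2 Related Work

**Learning Certified Dynamics.** Projections were used for stability by Manek and Kolter (2019), and extended to input-output stability and dissipativity by Kojima and Okamoto (2022) and Okamoto and Kojima (2025). Other methods constrain the weights (Martinelli et al. 2023; Xu and Sivaranjani 2023). Di Persio, Ehrhardt, and Outaleb (2026) study approximation by stochastic port-Hamiltonian networks. Our targets need not have any finite-dimensional realization.

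**Universality and Minimal Dimension.** The usual universality theorems for causal operators let the state dimension grow with the accuracy (Boyd and Chua 1985; Gonon and Ortega 2020; Kidger et al. 2020; Carrondo et al. 2026). Minimal widths have been studied for feedforward and deep recurrent networks (Park et al. 2021; Song et al. 2023). Dupont, Doucet, and Teh (2019) use non-crossing of trajectories to exhibit limits of neural ODEs. We know of no earlier universality theorem with a bounded state dimension under a dissipativity certificate.

**Borrowed Ideas.** Our construction for three or more states combines digit coding, as in Park et al. (2021), with an energy tank (Duindam and Stramigioli 2004). Two states leave no room for a separate tank. There we use reduced words of level crossings, a discrete analogue of the reduced paths of Hambly and Lyons (2010). Drawings with prescribed heights in which only differently colored edges may cross appear in Angelini et al. (2016).

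## 3 Background

Consider

$$
\dot x=f(x)+g(x)u,\qquad y=h(x),\qquad x(0)=x_0, \tag{2}
$$

with $x\in\mathbb R^n$, $u\in\mathbb R^m$, $y\in\mathbb R^l$, and the supply rate

$$
w(u,y)=y^{\mathrm T}Qy+2y^{\mathrm T}Su+u^{\mathrm T}Ru,\qquad R\succeq0.
$$

We call a pair $p=(y,\lambda)\in\mathbb R^l\times\mathbb R^m$ a *setting*, and put

$$
\rho(u,p)=w(u,y)-|\lambda+\sqrt R\,u|^2 .
$$

This function is affine in $u$.

**Proposition 1** (Okamoto and Kojima 2025, Theorem 6). *Let $V(x)=\frac12|x|^2$, $P=I-xx^{\mathrm T}/|x|^2$, and $\ell:\mathbb R^n\to\mathbb R^m$. The projected fields*

$$
f_{\mathbf d}=Pf+\frac{x\,(h^{\mathrm T}Qh-|\ell|^2)}{|x|^2},\qquad
g_{\mathbf d}=Pg+\frac{2x\,(h^{\mathrm T}S-\ell^{\mathrm T}\sqrt R)}{|x|^2}
$$

*satisfy, for $x\neq0$ and all $u$,*

$$
\dot V=\rho\big(u,(h(x),\ell(x))\big)\le w(u,y). \tag{3}
$$

*Fields that already satisfy the equality in (3) are unchanged.*

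**Definition 2.** A *model* is system (2) with the fields $f_{\mathbf d},g_{\mathbf d}$, where $f,g,h,\ell$ are ReLU networks and $f_{\mathbf d},g_{\mathbf d}$ extend to locally Lipschitz maps on $\mathbb R^n$. It is *conservative* if $R=0$ and $\ell\equiv0$, so that $\dot V=w$. It is *lossless* if in addition $Q=0$.

We use two published facts. Every continuous piecewise affine map with finitely many pieces is a ReLU network (Arora et al. 2018). Every finitely generated free group has a total order that is invariant under right multiplication (Clay and Rolfsen 2016).

## 4 Method

### 4.1 Approximation Framework

An *input law* is the law of a random signal $u$ on $[0,T]$ that is càdlàg (right-continuous with left limits) and satisfies $\mathbb E\int_0^T|u|^2dt<\infty$. Examples are finite datasets of such signals, rectangle waves with random switching times, and Brownian motion.

A signal is *causal* if it is progressively measurable for the filtration generated by $u$. We use the norm $\|y\|^2=\mathbb E\int_0^T|y|^2dt$, and define

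$$
\mathcal K_\gamma=\Big\{y\text{ causal}:\ \|y\|<\infty,\ \ \gamma+\int_0^tw(u,y)\,ds\ge0\text{ for all }t\le T\text{ a.s.}\Big\}.
$$

Fix any $x_0\neq0$, however small, and put $\gamma=\frac12|x_0|^2$. The set $\mathcal K_\gamma$ is closed and contains the output of every model. It also contains $\mathcal K_0$, and hence the square-integrable output of any dissipative system that starts with no stored energy.

**Definition 3.** A class of models is *universal* if its outputs are dense in $\mathcal K_\gamma$ for every $T$ and every input law.

### 4.2 Reduction to Finite Rules

Finitely many affine functions $\pi_1,\dots,\pi_r$ on $\mathbb R^m$ cut it into open convex chambers, which we call *colors*.

A *rule* consists of such functions, times $0=t_0<\dots<t_N=T$, and a process $\bar p=(\bar y,\bar\lambda)$. On $[t_k,t_{k+1})$, this process equals a setting determined by the colors of $u(t_0),\dots,u(t_k)$. We require that, almost surely, $u$ is continuous at $t_0,\dots,t_{N-1}$, and no $\pi_i(u(t))$ vanishes at these times or on a set of times of positive measure.

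**Lemma 4.** *Let $y^*\in\mathcal K_\gamma$ and $\beta>0$. There are $M,\varepsilon>0$ such that, for every $\kappa>0$, some rule satisfies $|\bar y|<M$, $\|\bar y-y^*\|<\beta$, and*

$$
\mathbb P\Big(\gamma+\int_0^t\rho(u,\bar p)\,ds\ge\varepsilon\ \text{ for all }t\le T\Big)>1-\kappa. \tag{4}
$$

*If $R=0$, one can take $\bar\lambda=0$.*

*Proof.* See Appendix A.

### 4.3 Universality with Two States

**Theorem 5.** *For all $m$, $l$, $Q$, $S$, and $R\succeq0$, the two-state models are universal.*

*Proof.* See Appendices B and C.

The idea is as follows. Draw the energy vertically and the angle horizontally. At a fine grid of energy levels, we move the state sideways in a way that depends on the current color. Trajectories of different colors may cross there, but those of one color must keep their order. We meet this requirement by treating each pair (level, color) as a generator of a free group and placing the words in a right-invariant order.

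Words can cancel when the energy retraces its steps, which would erase memory. Small random losses of energy make it unlikely that an entire block of one color is erased. The number of blocks is then nondecreasing in time. This monotonicity lets the clock and the branching memory of a rule share one coordinate.

**Corollary 6.** *Let $u$ follow an input law, and let $y^*$ be any square-integrable random output, not necessarily causal or dissipative. The infimum of $\|y-y^*\|^2$ over two-state models equals its infimum over $\mathcal K_\gamma$. For $Q\preceq0$, the latter is a convex problem with a unique solution.*

*Proof.* Apply Theorem 5. If $Q\preceq0$, then $w$ is concave in $y$, so $\mathcal K_\gamma$ is closed and convex. ∎

Thus, in the closure, the certificate imposes only causality and (1), even with two states. For example, the mass-spring-damper supply rate $u\dot q-c\dot q^2$ does not involve the position $q$. A certified two-state model can fit this system on the training interval and then approximate any prescribed causal position signal on a further finite interval.

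### 4.4 Energy Conservation and Linear Readouts

**Theorem 7.** *The $n$-state models are universal for $n\ge3$. Those with linear $h$ are universal for $n\ge\max(3,l+1)$. If $R=0$, both statements hold within the conservative models.*

*Proof.* See Appendix D.

In particular, conservative models approximate systems with unobserved losses, such as the multi-link pendulum of Okamoto and Kojima (2025). They keep the lost energy in storage.

## 5 Result

We show that these dimensions are minimal by constructing two kinds of data.

The lower bounds allow a wider class of competitors. A *convex-storage system* is a system (2) with locally Lipschitz $f,g$ and continuous $h$, together with a convex $C^1$ function $V$ such that

$$
V(0)=0,\qquad V(x)>0\ \ (x\ne0),\qquad V(x_0)\le\gamma,\qquad \dot V\le w.
$$

Both $V$ and $x_0$ may be learned, and $x_0=0$ is allowed.

### 5.1 Step-Response Benchmark

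Call $w$ *two-sided* if $w(u_0,\cdot)$ takes both signs for some $u_0$. Passivity, finite $\mathscr L_2$ gain, and the mass-spring-damper supply rate have this property.

**Theorem 8.** *Let $w$ be two-sided. In each of the following cases, there are a horizon and a target in $\mathcal K_0$, for the constant input $u_0$, at positive distance from the outputs of all $n$-state convex-storage systems:*

*(a) $n=1$;*

*(b) $h$ is linear and $n\le l$;*

*(c) $h$ is linear, $n=2$, and $l=1$.*

*Proof.* See Appendix E.

### 5.2 Paused-Input Benchmark

The second input is a step that is interrupted once, at a random time. During the pause, a lossless state is confined to one level curve of $V$. It cannot pass the state of another history without inheriting that history's output.

**Theorem 9.** *Let $Q=R=0$ and $S\ne0$. There are a law of rectangle waves and a target in $\mathcal K_0$ at positive distance from the outputs of all two-state convex-storage systems with $\dot V=w$.*

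*Proof.* See Appendix F.

For two-sided supply rates, Theorems 5 and 7–9 give the following exact values.

| Model class | Least universal state dimension |
|---|---|
| Dissipative | $2$ |
| Lossless | $3$ |
| Dissipative or conservative, with linear readout | $\max(3,l+1)$ |

The experiments of Okamoto and Kojima use linear readouts. The thresholds for their mechanical and fluid benchmarks are therefore $3$ and $17$.

## 6 Conclusion

We characterized what dissipative projections can approximate and how many states they need. An arbitrarily small amount of dissipation saves one state over lossless models.

The upper bounds concern continuous time, a finite horizon, and a nonzero initial state. They give no bound on network size, and the constructed fields are stiff. For conservative models with $Q\neq0$ and a nonlinear readout, we have not decided whether two states can replace three.

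## Appendix A. Proof of Lemma 4 and Passage to Networks

**Creating an energy reserve.** Let $3\varepsilon<\gamma$, and write $w^-$ for the negative part of $w(u,y^*)$. Replace $y^*(t)$ by zero whenever $w^-(t)>0$ and $\int_0^tw^-\le3\varepsilon$. Since $w(u,0)\ge0$, this raises $\int_0^tw$ by at least $\min(3\varepsilon,\int_0^tw^-)$. The new signal therefore satisfies $\gamma+\int_0^tw\ge3\varepsilon$. By dominated convergence it tends to $y^*$ as $\varepsilon\to0$. Fix $\varepsilon$ small.

**Bounding the signal.** Set the signal to zero wherever its norm exceeds $M-1$. Also set it to zero from the first time that the resulting $\gamma+\int_0^tw$ reaches $2\varepsilon$. Almost surely, this stopping does not occur for large $M$. Hence a large $M$ gives a causal $y'$ with

$$
|y'|\le M-1,\qquad \|y'-y^*\|<\beta,\qquad \gamma+\int_0^tw(u,y')\,ds\ge2\varepsilon .
$$

**Approximating by rules.** The causal process $p'=(y',-\sqrt R\,u)$ satisfies $\rho(u,p')=w(u,y')$. Choose a countable dense set of times, containing $0$, at which $u$ is almost surely continuous. Adapted step processes with breakpoints in this set are dense among causal processes.

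Choose also a countable dense set of thresholds that are not atoms of any coordinate $u_i$, either at these times or under $\mathbb P\otimes dt$. By right continuity, the events $\{u_i(t)>\text{threshold}\}$ at the chosen times up to a breakpoint generate the past of that breakpoint. Martingale convergence now gives rules with $\bar p\to p'$ in mean square and $|\bar y|\le M-1$. Since $\rho$ is a quadratic form,

$$
\mathbb E\int_0^T|\rho(u,\bar p)-\rho(u,p')|\,dt\to0,
$$

and (4) follows. The argument also allows the finitely many settings of the rule to be perturbed slightly. ∎

**Lemma 10.** *Let $f,g,h,\ell$ be Lipschitz on a compact set $\Omega\subset\mathbb R^n\setminus\{0\}$ and satisfy the equality in (3) there. Assume that $|h|\le M$, or that $h(x)=Cx$. Then there are models with the same property of $h$ whose outputs converge uniformly to the given output, for every input whose trajectory stays in $\Omega$. If $\ell\equiv0$, this is preserved. The outputs satisfy*

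$$
\int_0^T|y|^2dt\le c_0\Big(1+\int_0^T|u|^2dt\Big), \tag{5}
$$

*where $c_0$ depends only on $T$, $\gamma$, $w$, and $M$ or $\|C\|$.*

*Proof.* In the bounded case put $C=0$. Extend the four maps to Lipschitz maps that near the origin are

$$
f=C^{\mathrm T}QCx,\qquad g=2C^{\mathrm T}S,\qquad h=Cx,\qquad \ell=0.
$$

Keep the assumed property of $h$, and take all the maps except a linear $h$ to have compact support. The projection fixes these data on $\Omega$ and near the origin, so the projected fields are locally Lipschitz.

Piecewise affine interpolants on fine triangulations are ReLU networks, and they are exact near the origin. Their projections therefore converge locally uniformly, and Gronwall's inequality gives convergence of the trajectories. In the linear case, (5) follows from $\dot V\le w(u,Cx)\le\text{const}\cdot(V+|u|^2)$. ∎

By (5), once $M$ or $\|C\|$ is fixed, it suffices to follow a rule outside an event of small probability. Below, "for most inputs" means outside an event that the current choice of parameters can make arbitrarily unlikely. Only finitely many such choices are made.

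## Appendix B. Crossing Trajectories of Different Colors

We work with planar systems

$$
\dot E=\rho(u,p(E,\phi)),\qquad \dot\phi=a(E,\phi)+b(E,\phi)u, \tag{6}
$$

and draw $E$ vertically. Fix a compact convex subset $c'$ of each color $c$.

Consider the layer $-1\le E\le1$. A *port* is a bounded open interval on its top or bottom side, together with a marked point and a setting. Ports on the same side are disjoint. A *wire* of color $c$ joins a bottom port and a top port that have the same setting $p$, where $\rho(\cdot,p)$ does not vanish on $c'$. The wire is directed upward if $\rho>0$ there, and downward otherwise.

**Lemma 11.** *Suppose that there are finitely many ports, and that wires of the same color use distinct ports, in the same left-to-right order on both sides. For every $\zeta>0$ there are $p,a,b$, Lipschitz on each of finitely many rectangles and zero elsewhere, with the following properties.*

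1. *A solution entering through the initial port of a wire of color $c$, with input in $c'$, leaves within $\zeta$ of the marked point of the final port, in bounded time.*
2. *It crosses finitely many sides of rectangles, transversally and away from corners. The setting is the same on both sides of each horizontal side that it crosses.*
3. *The map $p$ takes only the port settings and zero as values.*

*Proof.* Attach a shallow box to each port, inside the layer. Draw the wires that start at a port as one vertical segment leaving the box above or below the marked point. Let this segment fork successively according to the signs of $\pi_1,\dots,\pi_r$, with the positive branch going right. Keep the resulting tree in a narrow column near the port. Wires that end at the port reach its box along separate vertical segments outside this column.

Join each leaf to the final segment of its wire by a straight line across the middle of the layer. By the order hypothesis, lines of one color are disjoint. Replace the lines by fine staircases in general position. Every crossing is now between a horizontal and a vertical segment of different colors.

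Thicken the drawing to narrow corridors. Give each corridor the setting of its wire, and give each crossing square the setting of its vertical wire. Define $\dot\phi$ as follows, where $\pm$ is the direction of horizontal travel and $\phi_0$ is the marked point or the axis of the corridor.

| Rectangle | $\dot\phi$ |
|---|---|
| Port box | $-K_0(\phi-\phi_0)$ |
| Vertical piece | $0$ |
| Departure square (vertical to horizontal) | $\pm K_1$, or $K_1\pi_i(u)$ at a fork |
| Horizontal piece | $\pm K_2$ |
| Arrival square (horizontal to vertical) | $-(\phi-\phi_0)$ |
| Crossing square | $\pm K_2\,(1-\sigma+\sigma\pi(u))$ |

In a crossing square, $\sigma$ runs from $0$ to $1$ along the horizontal wire. The affine function $\pi$ is at least $1$ on the set $c'$ of the horizontal wire, and at most $-1$ on that of the vertical wire. Thus a solution on the horizontal wire passes at speed at least $K_2$. A solution on the vertical wire is repelled from neighborhoods of both walls, and these neighborhoods do not depend on $K_2$.

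Under its own setting, a solution moves in the direction of its wire, with vertical speed between two positive constants. Choose $K_1$ so that it leaves every departure square sideways before covering half of the square's height.

Suppose that each horizontal run changes the height by less than a quarter of a square. Then the time spent in the arrival square is bounded below. The solution leaves that square at a distance at least $d_0>0$ from the walls, with $d_0$ independent of $K_2$. If $d_0$ is taken small, crossing squares preserve this margin. A large $K_0$ provides the margin at the start and the accuracy $\zeta$ at the end.

The margin forces the solution to cover a height of at least $d_1>0$ in each departure square, again independently of $K_2$. Choose $K_2$ so that a horizontal run changes the height by less than both $d_1$ and a quarter of a square. Induction along the wire proves the claims. ∎

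Compressing the layer vertically by a factor $\eta$, and dividing $a,b$ by $\eta$, multiplies the passage time by $\eta$.

## Appendix C. Proof of Theorem 5

Take a rule from Lemma 4. For each $u$, the polynomial $p\mapsto\rho(u,p)$ is nonzero. By Fubini's theorem, a generic small perturbation of the rule's settings $p$ lets us add the functions $\rho(\cdot,p)$ to the list $\pi_i$. Then **the color and the setting together determine the sign of $\dot E$**.

Call a time *regular* if, on some neighborhood of it, $u$ stays in a compact subset of one color. Almost surely, the regular times form an open set of full measure that contains $t_0,\dots,t_{N-1}$. Define

$$
Z_k=\Big\{\int_{t_k}^t\rho(u,\bar p)\,ds:\ t\in[t_k,t_{k+1}]\text{ is irregular or an endpoint}\Big\}.
$$

This is a compact null set, because it is a Lipschitz image of one.

### Step 1: An ideal energy path

Fix $\delta<\varepsilon/(4N)$, and let $\delta_0,\dots,\delta_{N-1}$ be uniform on $(0,\delta)$, independent of each other and of $u$. Take $0<\mu<\delta$ with $\gamma\notin\mu\mathbb Z$. Call the levels in $\mu\mathbb Z$ *gates*, and the intervals between them *rooms*.

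Start at $E=\gamma$. At each $t_k$ with $k<N$, let $E$ *drop* instantly to the next gate below, and then by a further $\delta_k$. Between drops, let $\dot E=\rho(u,\bar p)$. On the event in (4), we have $E>\varepsilon/2$ throughout.

Almost surely, the translate of $Z_k$ by the energy just after drop $k$ contains no gate. Between drops, gates are therefore met only at regular times, transversally, and finitely often. Give each crossing the color of $u$ at its time. All crossings in drop $k$ have the color of $u(t_k)$.

A *switch* is a visit to a room whose entering and leaving crossings have different colors. We also count the initial visit as a switch.

### Step 2: Consecutive switches occur in different rooms

Suppose that consecutive switches $A$ and $B$ occur in the same room. Since the color changes during $B$, this visit contains an irregular time $\tau$, say $\tau\in(t_k,t_{k+1})$.

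The crossings between $A$ and $B$ have one color. They return to the room they left, so they include both directions. They cannot all occur after drop $k$, because on $(t_k,\tau)$ the color determines the direction. Moreover, no switch lies between two crossings of one drop. Hence $A$ is the last switch completed by the first crossing of drop $k$.

The room of that switch is determined by $u,\delta_0,\dots,\delta_{k-1}$. So is the first gate $e_k$ crossed in drop $k$. The room must meet $e_k-\delta_k+Z_k$, an event of conditional probability at most

$$
\delta^{-1}\operatorname{Leb}\big(Z_k+[-\mu,\mu]\big).
$$

The set $Z_k$ is compact, null, and independent of $\mu$, so this bound tends to zero with $\mu$. By dominated convergence and Fubini's theorem, we can fix $\mu$ and deterministic values $\delta_k>0$ such that, for most inputs, Step 1 applies and consecutive switches occur in different rooms.

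### Step 3: A nondecreasing label

For most inputs there are at most $D$ crossings, for some fixed $D$. Only finitely many gates then matter. Form the free group generated by the pairs $(e,c)$ of such a gate and a color, and give it a right-invariant order.

Record an upward crossing by multiplying on the right by $(e,c)$, and a downward crossing by $(e,c)^{-1}$. A *vertex* is a group element obtained from a walk of at most $D$ crossings from the initial room. Its exponent sum determines its room.

Two vertices $v$ and $v(e,c)$, with $v$ in the room just below $e$, form an *edge*. Its *rank* is the number of maximal one-color blocks in the longer of the two reduced words. Number the colors $1,\dots,J$, and give the edge the label

$$
\nu=J\cdot\operatorname{rank}+c .
$$

The label determines the color.

**Along the paths of Step 2, the labels are nondecreasing.** To see this, split the crossings into maximal runs of one color. Each completed run joins two different rooms, so it reduces to a nonempty word. Neighboring runs have different colors and cannot cancel. Hence every edge crossed during the $j$th run has rank $j$, which proves the claim.

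### Step 4: The layout

A *record* is a sequence $\alpha=(\nu_0,\dots,\nu_k)$ of at most $N$ labels, possibly empty. It will hold the label of the first crossing of each drop so far. It thus determines the colors of $u(t_0),\dots,u(t_k)$, and with them the rule's setting $p_\alpha$.

Order the records as follows. A record precedes its extensions. Otherwise, the record with the larger entry at the first difference comes first. Then, whenever $\alpha$ has fewer than $N$ entries, all at most $\nu$,

$$
\alpha\nu\text{ is the immediate successor of }\alpha\text{ among records with all entries}\le\nu. \tag{7}
$$

In each room, assign disjoint intervals of $\phi$, called *strips*, to the pairs $(v,\alpha)$ with $v$ a vertex in that room. Arrange them from left to right, first by $v$ and then by $\alpha$.

Put $\Delta_k=t_{k+1}-t_k$. For a small $\vartheta>0$ and a unit vector $\mathbf e\in\mathbb R^m$, let $p_k^\downarrow=(0,\sqrt{\delta_k/\vartheta}\,\mathbf e)$. Then

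$$
\rho(u,p_k^\downarrow)=-\delta_k/\vartheta+O(\vartheta^{-1/2}|u|). \tag{8}
$$

The strip of $\alpha=(\nu_0,\dots,\nu_k)$ has a local coordinate $s\in(-1,\Delta_k+1)$, which is a clock: $\dot s=1$. Its setting is

$$
p=\begin{cases}
p_k^\downarrow,& s<\vartheta,\\
p_\alpha,&\vartheta\le s<\Delta_k,\\
p_{k+1}^\downarrow,& s\ge\Delta_k.
\end{cases}
$$

For $k=N-1$, keep $p_\alpha$ on the last part.

Cut the $s$-axis into cells at the points $\omega(\mathbb Z+\theta)$, where $\omega>0$ is small and $0<\theta<1$. Mark the point of $\omega\mathbb Z$ in each cell. At both of its gates, the strip has these ports:

- a *start port*, the cell containing $0$;
- *ordinary ports*, the cells contained in $(0,\vartheta)$ or in $(\vartheta,\Delta_k)$;
- a *waiting port* $(\Delta_k,\Delta_k+1)$ with any marked point, if $k<N-1$.

The strip of the empty record consists of a waiting port with setting $p_0^\downarrow$. The state starts in its middle, at the identity vertex and the energy $\gamma$.

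For each edge, with label $\nu$, and each record $\alpha$ with all entries at most $\nu$, install the following wires in the color of the edge.

- Join each ordinary port of $\alpha$ at one vertex to the same port at the other vertex.
- If $\alpha$ has a waiting port, join it at the upper vertex to the start port of $\alpha\nu$ at the lower vertex.

These wires satisfy the order hypothesis of Lemma 11. Different edges with the same gate and color keep their order, by right invariance. Within one edge, the ordinary wires keep their order. By (7), the wire from the waiting port lies, on both sides, after all ordinary wires of $\alpha$ and before all wires of later records.

### Step 5: Passing to a smooth system

Choose the compact sets $c'$ so that, for most inputs, $u$ lies in the appropriate $c'$ near every crossing time. First let the wires act instantly, with ordinary wires preserving $s$ exactly.

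By (8), the waiting part of a strip reaches the next gate in time $O(\vartheta)$. The first part of the new strip then lowers $E$ by $\delta_k+O(\sqrt\vartheta)$. All ideal crossings are transversal, and no interval between drops begins or ends at a gate. So for small $\vartheta$ and most inputs, the sequence of crossings is that of Step 1. By Step 3, each label is at least every entry of the current record, so every required wire exists. The output equals $\bar y$ outside a set of times of measure $O(\vartheta)$. Fix such a $\vartheta$, small enough that (8) is negative on every $c'$.

Next, let each wire deliver the state to its marked point. This changes the clock by at most $\omega$, at most $D$ times. For small $\omega$ and most inputs, the sequence of crossings is again unchanged.

We must also avoid arrivals at the endpoints of cells. For a fixed input, the motion is determined by the sequence of marked points used so far, and these do not depend on $\theta$. Only countably many clock values can therefore occur on arrival at a gate. By Fubini's theorem, we can fix $\theta$ so that almost surely none of them is an endpoint of a cell.

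Now replace each gate by the layer of Lemma 11, compressed by the factor $\eta$. As $\zeta$ and then $\eta$ become small, the solution of (6) follows the same wires and its output converges in measure.

Finally, mollify $(p,a,b)$. At each side that the solution crosses, the normal velocity stays bounded away from zero. For vertical sides this holds because $\dot\phi$ is linear in $(a,b)$. For horizontal sides it holds because $p$ is locally constant. The time spent near the sides thus tends to zero, and Gronwall's inequality applies between them. Mollification preserves the bound $M$ on the output.

We have obtained a smooth system (6) whose output is close to $\bar y$ for most inputs. These trajectories stay in a compact rectangle with $E\ge\varepsilon/4$. Rescale $\phi$ so that its range is shorter than $2\pi$, put $x=\sqrt{2E}\,(\cos\phi,\sin\phi)$ and $(h,\ell)=p$, and rotate the initial point to $x_0$. Lemma 10 completes the proof. ∎

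## Appendix D. Proof of Theorem 7

Take $M,\varepsilon$ from Lemma 4, fix $\Lambda>2M/\sqrt\varepsilon$, and then take a rule.

Choose $r$ disjoint time windows in each interval $(t_k,t_k+\vartheta)$, one for each function $\pi_i$. Number all the windows chronologically. Let $\psi_j\ge0$ be a bump function on the $j$th window, and let $\pi_{(j)}$ be its affine function. With $X_j=\{\sum_{i=1}^j\pm3^{-i}\}$ and $X_0=\{0\}$, consider

$$
\dot s=1,\qquad
\dot\xi=K\sum_j\psi_j(s)\,\pi_{(j)}(u)\,\big(3^{-j}-\operatorname{dist}(\xi,X_{j-1})\big)_+,
$$

starting from $(0,0)$.

For small $\vartheta$ and most inputs, the color is constant on each $[t_k,t_k+\vartheta]$. As $K\to\infty$, the $j$th window then adds $3^{-j}\operatorname{sign}\pi_{(j)}(u)$ to $\xi$. During $[t_k+\vartheta,t_{k+1}]$, the point $(s,\xi)$ is therefore near a horizontal segment that identifies the colors read so far. These finitely many segments are disjoint.

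Embed this system in $\mathbb R^{n-1}$, with state $z$, and rescale it into the ball $|z|<M$. Choose a Lipschitz map $p(z)$ that equals the rule's setting near each segment and takes values in the convex hull of these settings.

For a linear readout, with $n-1\ge l$, apply a diffeomorphism supported in the open ball that carries each segment into a tiny neighborhood of its point $(\bar y,0)$. To construct it, shrink each segment within its own neighborhood, and then move the resulting small sets along disjoint arcs. This is possible because $n-1\ge2$. Then use the first $l$ coordinates of $z$ as the output component of $p(z)$.

Add the equation $\dot E=\rho(u,p(z))$ with $E(0)=\gamma$. For most inputs, $p(z(t))$ is close to $\bar p$ in $L^2[0,T]$. By (4), $E$ then stays in a fixed compact subset of $[\varepsilon/2,\infty)$. In the coordinates

$$
x=\Big(z/\Lambda,\ \sqrt{2E-|z|^2/\Lambda^2}\Big)
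$$

we have $E=\frac12|x|^2$. In the linear case, the readout has norm $\Lambda$, which was fixed before the rule. Rotate the initial point to $x_0$ and apply Lemma 10. If $R=0$, then $\ell\equiv0$ throughout. ∎

## Appendix E. Proof of Theorem 8

Dividing time and $V$ by the same large constant, we may assume $\gamma<0.01$. Choose $y_\pm$ with $w(u_0,y_+)>0>w(u_0,y_-)$. Each target below has energy $E^*(t)=\int_0^tw(u_0,y^*)\,ds\ge0$, with $E^*(T)=0$.

Every convex-storage system satisfies

$$
-\int_t^Tw(u_0,y)\,ds\ \le\ V(x(t))\ \le\ \gamma+\int_0^tw(u_0,y)\,ds .
$$

A sufficiently small output error therefore implies

$$
|V(x(t))-E^*(t)|<0.02\qquad\text{for all }t. \tag{9}
$$

In each case, suppose that the error can be made arbitrarily small.

**(a)** Let $E^*$ rise to $1$ and return to $0$. A scalar autonomous trajectory is monotone. By convexity, $V(x(t))\le\max\{V(x(0)),V(x(T))\}$, which contradicts (9).

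**(b)** Choose a simplex with vertices $v_0,\dots,v_l$ that contains $y_+$ in its interior and on which $w(u_0,\cdot)>0$. Let the target visit each vertex while $E^*$ rises to $1$. Let it then equal $y_+$ until $E^*=3$, and $y_-$ until $E^*=0$.

There are times $s_i$ with $y(s_i)$ near $v_i$ and $V(x(s_i))<1.1$. There is also a time $s_*$ with $y(s_*)$ near $y_+$ and $V(x(s_*))>1.9$. The points $y(s_i)$ affinely span $\mathbb R^l$, so $h$ is onto, and it is bijective because $n\le l$. Hence $x(s_*)$ lies in the convex hull of the $x(s_i)$. This contradicts the convexity of $V$.

**(c)** Choose $y_1<y_2$ with $w(u_0,y_i)>0$. Let $E^*$ rise to $6$ four times, fall to $1$ between the rises, and finally fall to $0$. During the $i$th rise the target is $y_1$, with one exception: for $k\in\{2,3,4\}$, it is $y_2$ when $E^*\in(k,k+1)$ and $i\in\{1,k\}$.

The trajectory is injective up to the end $T'$ of the fourth rise. Otherwise it would be periodic and would return to $x_0$ during $[T'/2,T']$, where $E^*\ge1$.

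For $2\le e\le5$, let $x_i(e)$ be the first point of the $i$th rise on the curve $\{V=e\}$. Consider the four arcs that lead to these points from the last preceding visit to $\{V=1.5\}$. They cross the annulus $\{1.5\le V\le e\}$ and are disjoint. By (9), their inner endpoints do not depend on $e$. Hence the cyclic order of $x_1(e),\dots,x_4(e)$ does not depend on $e$.

Let $B$ be the set of times at which $|y-y^*|\ge(y_2-y_1)/2$. On each rise, the running maximum of $V(x(t))$ is absolutely continuous, with derivative at most $|w(u_0,y)|$. The levels first reached at a time in $B$ therefore have measure at most $\int_B|w(u_0,y)|\,dt$, which tends to zero with the error.

For each $k\in\{2,3,4\}$, choose $e\in(k+\frac13,k+\frac23)$ outside this set of levels. The line $\{h=(y_1+y_2)/2\}$ separates $x_1(e)$ and $x_k(e)$ from the other two points. Since the level curve is convex, $x_1(e)$ and $x_k(e)$ are neighbors in the cyclic order. The first point thus has three neighbors, which is impossible. ∎

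## Appendix F. Proof of Theorem 9

Restrict the input to multiples of a vector $u_0$ with $Su_0\ne0$, and observe the scalar $2y^{\mathrm T}Su_0$. This reduces the problem to $m=l=1$ and $w=uy$. As before, assume $\gamma<0.01$.

**The data.** Let $T=24$. The input equals $1$, except that it is $0$ on a pause $[\tau,\tau+d)$. Here $\tau$ is uniform on $[0,17]$, and $d$ is independent and uniform on $\{1,2,3\}$. The target is defined as follows.

- Before the pause, it is $1$, $-1$, $1$ on $[0,6)$, $[6,10)$, $[10,17]$. We call these intervals strands 1, 2, 3. The energy passes through $0,6,2,9$.
- During the pause, it is the number of the strand in which the pause began.
- After the pause, it is $2$ if $d=1$, and $0$ if $d=3$. If $d=2$, it is $-2$ until the energy vanishes, and then $0$.

This target is causal and belongs to $\mathcal K_0$. Suppose that it can be approximated arbitrarily well.

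**Choosing levels.** Let $x(t)$ and $y(t)$ be the trajectory and output for the input $u\equiv1$. The $L^2[0,16.5]$ error of $y$ tends to zero, since $\tau>16.5$ has positive probability. The path $\Gamma=x([0,16])$ is an arc, because a periodic orbit would return to $x_0$ during $[8,16]$, where the energy exceeds $1.9$.

Call $\tau\in[0,16]$ *good* if $y(\tau)$ is within $0.01$ of the unpaused target, and all three inputs pausing at $\tau$ have $L^2$ error below $0.01$. The set $B$ of other times has measure tending to zero. Its image under $t\mapsto V(x(t))$ has measure at most $\int_B|y|\,dt$, which also tends to zero.

Choose levels $e_-,e,e_+$ outside this image and within $0.05$ of $3,4,5$. Each strand crosses each of these levels transversally, always in the same direction, and hence exactly once. Let $x_1,x_2,x_3$ be the crossings of the curve $\{V=e\}$.

**The pause.** A pause starting at $x_2$ follows the flow of $f$ along $\{V=e\}$. Within two time units, it cannot reach $x_i$ for $i\in\{1,3\}$. If it did, the outputs of the two pauses of length 3 would coincide for one time unit, although their targets are $2$ and $i$.

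Let $q_1$ and $q_2$ be the states after pauses of lengths $1$ and $2$ from $x_2$. They differ, because their continuations have different targets, so $x_2$ is not an equilibrium of $f$. A flow on a curve is monotone. Therefore $q_1$ and $q_2$ lie in the same component of $\{V=e\}\setminus\{x_1,x_2,x_3\}$, and this component is adjacent to $x_2$.

Follow the input $u=1$ for time $1.5$ from each of these points. The path $\Gamma_1$ from $q_1$ stays above the level $e_-$ and reaches $\{V>6.5\}$. The path $\Gamma_2$ from $q_2$ stays below $e_+$ and reaches $\{V<1.5\}$.

Neither path meets $\Gamma$. From a common point, the outputs would agree for the next quarter of a time unit, while the targets have absolute values $2$ and $1$.

**The contradiction.** Suppose first that $q_1$ and $q_2$ lie between $x_1$ and $x_2$. The part of strands 1 and 2 above $e_-$ cuts the topological disk $\{V>e_-\}\cup\{\infty\}$ into two components. The level curve from $q_1$ through $x_2$ to $x_3$ crosses this cut once, transversally, so $q_1$ and $x_3$ lie in different components. Yet they are joined within the disk, away from the cut, by $\Gamma_1$, the connected set $\{V>6.5\}$, and strand 3.

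Suppose instead that $q_1$ and $q_2$ lie between $x_2$ and $x_3$. In the same way, the part of strands 2 and 3 below $e_+$ separates $q_2$ from $x_1$ in the disk $\{V<e_+\}$. Yet they are joined by $\Gamma_2$, the set $\{V<1.5\}$, and strand 1. Both cases are impossible. ∎
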